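# Privacy Amplification by Averaging in One-Pass Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study one pass of noisy stochastic gradient descent (SGD) on convex, β-smooth losses with bounded gradient sensitivity. The users arrive in a fixed public order, and only an average of the iterates is released. We show that averaging amplifies the privacy of every user, including the last. Take T rounds, step size 1/β, no projection, and fixed (ε, δ). In dimension d = o(T²), the worst-case privacy of the full average is asymptotically that of a single Gaussian round whose noise variance is multiplied by (3T/4)^{1/3}. Averaging only about √T equally spaced checkpoints raises this factor to order √T when d = O(T^{3/2}), and no fixed convex combination of the iterates does better. For strongly convex losses with bounded condition number, suffix averaging gives order T once T exceeds a multiple of log(2d). We also give non-asymptotic bounds for smaller constant step sizes. The proof hides a user's contribution in noise that was drawn before that user arrived.**

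## I. Introduction

In federated learning (FL), an aggregator trains a model from gradients computed by its users. If the aggregator is trusted and intermediate models stay hidden, the noise of one round can protect the users of another. Feldman et al. [2] established this amplification by iteration for the last iterate, and it was developed further in [3, 4]. Asoodeh, Chen, Calmon and Özgür [1] studied it for one-pass FL through contraction coefficients of the $\mathsf E_\varepsilon$-divergence.

This theory has two limitations in one-pass training. First, a user is protected by the noise that follows her, so the last users gain nothing. The usual remedies are a secret random order or a secret stopping time [1, 2], although a random order is hard to enforce in FL [5]. Second, the theory does not cover the average of the iterates, which is the standard output of SGD [6]. The authors of [1] meet this obstacle when their convergence bound applies to the average and their privacy theorem does not. They use random stopping instead.

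The closest earlier result on the average is negative. Feldman, Koren and Talwar [7] gave a one-dimensional chain, with identity maps followed by constant maps, whose average leaks polynomially more than the last-iterate bound allows. The positive guarantees that we know of either treat the average as post-processing of the whole trajectory [8], or bound the sensitivity of noiseless SGD and add noise afterwards [9, 10].

We prove that averaging amplifies privacy for all users at once, and we determine by how much. Suppose that $n$ users with convex, $L$-Lipschitz, $\beta$-smooth losses are processed in $T$ rounds, without projection. Let the step size satisfy $1/(\beta T)\le\eta\le1/\beta$, and put $\Gamma=1+\eta\beta T\le 1+T$. For fixed $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, the noise level required per user is as follows.

| Output | Noise, in units of $L/\sqrt n$ | Condition |
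|---|---|---|
| Any average, by post-processing | $O(T^{1/2})$ | none |
| Full average (Theorems 1, 2) | $\Theta(\Gamma^{1/3})$, with exact constant | $\Gamma\to\infty$, $d=o(\Gamma^2)$ |
| $\lceil\sqrt\Gamma\rceil$ checkpoints (Theorems 1, 3) | $\Theta(\Gamma^{1/4})$, optimal among fixed convex combinations | $d=O(\Gamma^{3/2})$ |
| Suffix average, $\lambda$-strongly convex losses (Theorem 4) | $O(\beta/\lambda)$ | $\eta\lambda T\gtrsim\log(2d)$ |

With one user per round and $\eta=1/\beta$, the condition $d=o(\Gamma^2)$ reads $d=o(n^2)$. This is the whole range in which private convex optimization can have vanishing worst-case error [11]. Algorithms built on growing batches or correlated noise already have optimal or nearly optimal risk [7, 12]. Our subject is the privacy that ordinary averaged SGD has without such changes.

The proof is an integration by parts on path space. Its forward-looking part uses the shifts of [2] and the formulas of Bismut [13] and of Guillin and Wang [14, 15]. The new part handles late users, for whom earlier iterates must be moved by an amount that depends on the future. Conditioning on the future makes the earlier noise non-Gaussian. We show that its deviations from Gaussianity telescope, in analogy with the martingale property of the Föllmer drift [16].

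**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We set $\mathsf Q=1-\Phi$ and $I=\varphi\circ\Phi^{-1}$. The letter $C$ denotes a sufficiently large absolute constant, which may change between statements, and $\lesssim$ hides such a constant. For $q\ge2$, we put $d_q=q^2(d+q)$.

## II. Preliminaries

### A. Differential Privacy

Let $\mathsf E_\varepsilon(P\|P')=\sup_A[P(A)-e^\varepsilon P'(A)]$. A mechanism is $(\varepsilon,\delta)$-differentially private (DP) if this divergence is at most $\delta$ for its output laws on any two datasets that differ in one entry. For unit-variance Gaussians whose means are at distance $\mu$, the divergence equals [17]

$$\theta_\varepsilon(\mu)=\mathsf Q\Big(\frac\varepsilon\mu-\frac\mu2\Big)-e^\varepsilon\mathsf Q\Big(\frac\varepsilon\mu+\frac\mu2\Big)=\sup_z\,[\Phi(z+\mu)-e^\varepsilon\Phi(z)].$$

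Our guarantees take the form

$$\delta=\theta_\varepsilon(\mu)+(1+e^\varepsilon)e^{-q}.\tag{1}$$

For $\varepsilon\le1$ and a target $\delta_0<1$, the choices $q=\log(8/\delta_0)$ and $\mu\le\varepsilon/(2\sqrt q)$ give $\delta\le\delta_0$.

**Lemma 1.** *Let $(P_s)_{s\in[0,1]}$ be probability measures and let $q\ge2$. Suppose that for every event $A$, the function $p(s)=P_s(A)$ is continuously differentiable and*

$$|p'|\le\mu I(p)+\nu\min\{p,1-p\}^{1-1/q}.$$

*Then $\mathsf E_\varepsilon(P_0\|P_1)\le\theta_\varepsilon(\mu+4\nu)+(1+e^\varepsilon)e^{-q}$.*

### B. Gaussian Comparisons

The first comparison is standard. The second is a one-dimensional $L^r$ form of the inequality between transport distance and relative Fisher information [18]. All proofs are in the Appendix.

**Lemma 2.** *In a filtration, let $Z_t$ be adapted standard Gaussian vectors, each independent of the preceding σ-field. Let $B_t$ be predictable matrices with $d'$ columns and operator norms at most constants $b_t$. Put $M=\sum_tB_t^\top Z_t$ and $b^2=\sum_tb_t^2$. Then $\|M\|_q\le b\sqrt{d'+q}$. If $d'=1$, then $|\mathbb E[M1_A]|\le b\,I(\Pr(A))$ for every event $A$.*

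**Lemma 3.** *Let $\zeta$ and $e$ be integrable real random variables, where $\zeta$ has support $\mathbb R$ and distribution function $F$. Suppose that $\mathbb E[(\zeta-e)\chi(\zeta)]=\mathbb E\chi'(\zeta)$ for all $\chi\in C_c^\infty(\mathbb R)$. Then $G=\Phi^{-1}(F(\zeta))$ is standard normal, $\mathbb E[\zeta-G]=\mathbb Ee$, and $\|\zeta-G\|_r\le\|e\|_r$ for all $r\ge1$.*

## III. Federated Learning with Averaging

The $n=mT$ users are divided into batches $\mathsf B_1,\dots,\mathsf B_T$ of size $m$. The batches are fixed in advance and may be public. As in [1], the adversary sees only the output.

**Algorithm 1** (one-pass FL with averaging)

1. Fix $W_0\in\mathbb R^d$ and weights $w_1,\dots,w_T\ge0$ with sum one.
2. For $t=1,\dots,T$, using independent $Z^j\sim\mathcal N(0,\mathrm I)$, set
$$W_t=W_{t-1}-\frac\eta m\sum_{j\in\mathsf B_t}\big(\nabla\ell(W_{t-1},x_j)+\sigma Z^j\big).$$
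3. Release $\bar W=\sum_tw_tW_t$.

We assume throughout that $\ell(\cdot,x)$ is $\beta$-smooth and $\lambda$-strongly convex on $\mathbb R^d$, where $\lambda=0$ is allowed. We also assume that $\eta\le1/\beta$ and that $|\nabla\ell(\cdot,x)-\nabla\ell(\cdot,x')|\le2L$ for all $x,x'$. The last condition covers $L$-Lipschitz losses plus a common regularizer. Put

$$a=\frac{2L}{\sqrt m\,\sigma},\qquad\gamma=\eta\beta,\qquad c=e^{-\eta\lambda},\qquad\Gamma=1+\gamma T.$$

The rescaled iterates $X_t=\sqrt m\,(W_t-W_0)/(\eta\sigma)$ satisfy

$$X_t=\Psi_t(X_{t-1})+Z_t,\qquad \mathrm{Lip}(\Psi_t)\le c\le1,\qquad\mathrm{Lip}(\mathrm{id}-\Psi_t)\le\gamma,\tag{2}$$

with independent standard Gaussian $Z_t$. Changing a user in batch $i$ replaces $\Psi_i$ by a map $\Psi_i'$ with $|\Psi_i'-\Psi_i|\le a$. The whole trajectory is therefore $(\varepsilon,\theta_\varepsilon(a))$-DP, which is the bound to be improved.

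### A. Warm-Up: An Early User

We first describe the idea informally for $\gamma=1$, uniform weights and $i\le T/2$. The two runs differ by at most $a$ after round $i$. Shifting each of the next $k$ noise vectors by at most $a/k$ merges them, at a squared cost of $a^2/k$.

The sums of the iterates still differ, by a vector of length at most $ka$. We remove this difference by moving each remaining iterate a distance $O(ka/T)$. The maps are Lipschitz, so this costs $O(k^2a^2/T)$. The choice $k\asymp T^{1/3}$ gives a total of $O(a^2T^{-1/3})$.

For a late user there are too few remaining iterates. The correction must then be placed in the past.

### B. All Users

In the following bound, $h$ specifies where the correction is placed.

**Proposition 1.** *Consider two chains of the form (2), with $0<c\le1$, that have the same fixed starting point and differ only in round $i$, where $|\Psi_i'-\Psi_i|\le a$. Let $P,P'$ be the laws of $\sum_tw_tX_t$. Choose integers $k,\tau\ge1$ and real numbers $h_0,\dots,h_T$ such that*

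$$h_0=0,\qquad h_t=0\ \text{ for } i-1-\tau\le t\le i+k,\qquad\sum_tw_th_t=1.$$

*Put $r_t=(1-(t-i)/k)_+^2$ for $t\ge i$, and*

$$R=\sum_{t=i}^Tw_tr_tc^{t-i},\qquad\mathcal E=\sum_{t=1}^T\big(|h_t-h_{t-1}|+\gamma|h_{t-1}|\big)^2.$$

*Then, for all $\varepsilon\ge0$ and $q\ge2$, $\mathsf E_\varepsilon(P\|P')$ is at most (1) with $\mu=\mu_0+\mu_1$, where*

$$\mu_0=a\sqrt{\frac4{3k}+R^2\mathcal E},\qquad\mu_1=CaR\max_t|h_t|\sqrt{\frac{d_q\,c^\tau}\tau}.$$

*If $h_t=0$ for all $t<i$, then $\mathsf E_\varepsilon(P\|P')\le\theta_\varepsilon(\mu_0)$.*

By *$K$ checkpoints* we mean weight $1/K$ on each of the rounds $\lceil lT/K\rceil$, $l=1,\dots,K$. The full average is the case $K=T$.

**Theorem 1.** *Let $2\le K\le T$, $q\ge2$ and $\Xi=\Gamma\min\{K,\Gamma\}+d_q$. For every $\varepsilon\ge0$, Algorithm 1 with $K$ checkpoints is $(\varepsilon,\delta)$-DP, where $\delta$ is given by (1) and*

$$\mu=\frac{CL}{\sigma\sqrt n}\Big(\Xi^{1/3}+\frac\Xi{K^2}\Big)^{1/2}.$$

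*In particular:*

- *if $K=T$ and $d_q\lesssim\Gamma^2$, then $\mu\lesssim L\Gamma^{1/3}/(\sigma\sqrt n)$;*
- *if $K=\lceil\sqrt\Gamma\rceil$ and $d_q\lesssim\Gamma^{3/2}$, then $\mu\lesssim L\Gamma^{1/4}/(\sigma\sqrt n)$.*

**Remark 1.** Both $d_q$ and the term $(1+e^\varepsilon)e^{-q}$ can be dropped for users in the first half of the pass. They can be dropped for all users if the aggregator adds Gaussian noise of variance $\eta^2\sigma^2T/(m\Gamma\min\{K,\Gamma\})$ to each coordinate of $\bar W$. For generalized linear losses with a ridge regularizer, $d$ can be replaced by $\min\{d,n+1\}$.

For the full average we can identify the limiting privacy curve. Let $\delta^*(\varepsilon)$ be the least $\delta$ such that the full average is $(\varepsilon,\delta)$-DP for all convex, $L$-Lipschitz, $\beta$-smooth losses on $\mathbb R^d$.

**Theorem 2.** *Consider any sequence of parameters with $\gamma\le1$, $\gamma T\to\infty$, $d=o((\gamma T)^2)$ and*

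$$a\Big(\frac{4\gamma^2}{3T}\Big)^{1/6}=\Big(\frac43\Big)^{1/6}\frac{2L(\gamma T)^{1/3}}{\sigma\sqrt n}\longrightarrow\mu\in(0,\infty).$$

*Then $\delta^*(\varepsilon)\to\theta_\varepsilon(\mu)$ for every $\varepsilon\ge0$.*

The lower bound is a Lipschitz version of the example in [7]. The theorem thus shows that this example is asymptotically the worst one. By rescaling, $\delta^*$ depends on $L$ and $\sigma$ only through $L/\sigma$, and it is nondecreasing in $L$. Hence the theorem also determines the least sufficient noise level up to a factor $1+o(1)$.

Theorems 1 and 2 show that discarding most iterates improves worst-case privacy. A sparse average retains more noise, but each checkpoint exposes the user just before it. These effects balance at $K\asymp\sqrt\Gamma$, and no other weights improve the order.

**Theorem 3.** *Let $1/T\le\gamma\le1$ and $\sigma\le L(\gamma T)^{1/4}/(C\sqrt n)$. For every choice of weights and every $d\ge1$, there is a convex, $L$-Lipschitz, $\beta$-smooth loss for which Algorithm 1 is not $(1,1/2)$-DP.*

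### C. Projection

The algorithm of [1] projects onto a ball after each round. Let $Y_t$ be the point computed in step 2, and set $W_t=\mathsf{proj}(Y_t)$, with $W_0$ in the ball. It then matters which points are averaged.

**Proposition 2.** *(i) Theorem 1 holds for the output $\mathsf{proj}(\sum_tw_tY_t)$, with $\Gamma$ replaced by $1+2T$.*

*(ii) For the output $\frac1T\sum_tW_t$, there is a one-dimensional instance with linear losses on which $(\varepsilon,\delta)$-DP requires $\delta\ge1-(1+e^\varepsilon T)\mathsf Q(a/2)$.*

Averaging after projection thus saves at most a factor $O(\sqrt{\log T})$ in noise in the worst case. Averaging before projection saves a polynomial factor in the dimensions covered by Theorem 1. For uniform weights, the two outputs differ by at most the mean step length, since $|Y_t-W_t|\le|Y_t-W_{t-1}|$.

## IV. Privacy-Utility Trade-off

We return to Algorithm 1. Privacy holds for arbitrary data. For utility, suppose the data are i.i.d., and let $F=\mathbb E\ell(\cdot,x)$ have a minimizer $W^*$ with $|W_0-W^*|\le\rho$. In both corollaries, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $q=\log(8/\delta)$.

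### A. Convex Losses

**Corollary 1.** *Let $m=1$, $\beta\rho\le L$ and $d_q\le n$. Take $\eta=\rho/(L\sqrt n)$ and $\sigma=CL\sqrt q/(\varepsilon n^{1/3})$. The full average is $(\varepsilon,\delta)$-DP, and*

$$\mathbb EF(\bar W)-F(W^*)\lesssim\frac{L\rho}{\sqrt n}\Big(1+\frac{dq}{\varepsilon^2n^{2/3}}\Big).$$

Under these assumptions, the usual step size retains the non-private rate for $d\lesssim\varepsilon^2n^{2/3}/q$.

### B. Strongly Convex Losses

The *suffix average*, for even $T$, puts weight $2/T$ on each round $t>T/2$. Let $\kappa=\beta/\lambda$.

**Theorem 4.** *Let $q\ge2$ and $\eta\lambda T\ge32\log d_q$. For every $\varepsilon\ge0$, the suffix average is $(\varepsilon,\delta)$-DP, with $\delta$ given by (1) and $\mu=C\kappa L/(\sigma\sqrt n)$.*

Up to a factor $O(\kappa)$, this is the privacy of releasing only the sum of all $n$ noisy gradients at a fixed point.

**Corollary 2.** *Let $\Lambda=32\log(nd_q)$ and let $T\ge2\kappa\Lambda$ be even. Take $\eta=\Lambda/(\lambda T)$ and $\sigma=C\kappa L\sqrt q/(\varepsilon\sqrt n)$. The suffix average is $(\varepsilon,\delta)$-DP, and*

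$$\mathbb EF(\bar W)-F(W^*)\lesssim\frac{\Lambda L^2}\lambda\Big(\frac1n+\frac{\kappa^2dq}{\varepsilon^2n^2}\Big)+\frac{\lambda\rho^2}{n^2}.$$

For bounded $\kappa$ and $\rho\lesssim L/\lambda$, this is the optimal rate [7, 11] up to logarithmic factors.

## V. Conclusion

In one pass of noisy SGD on smooth convex losses, releasing only an average protects all users without subsampling or shuffling. In the stated ranges of dimension, we found the exact limiting privacy of the full average and the best order attainable with fixed weights. We do not know whether the restrictions on dimension are necessary for late users. Decreasing step sizes and repeated participation are not covered by our theorems.

## Appendix

*Proof of Lemma 1.* Concavity gives $I(p)\ge\sqrt{2/\pi}\min\{p,1-p\}$. On $[e^{-q},1-e^{-q}]$ we therefore have $\min\{p,1-p\}^{1-1/q}\le e\sqrt{\pi/2}\,I(p)\le4I(p)$. Let $\bar p$ be $p$ clipped to this interval. Then $\Phi^{-1}(\bar p(s))$ is $(\mu+4\nu)$-Lipschitz, so $\bar p(0)-e^\varepsilon\bar p(1)\le\theta_\varepsilon(\mu+4\nu)$. Finally, $|p-\bar p|\le e^{-q}$. ∎

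*Proof of Lemma 2.* Using fresh standard Gaussians $Z_t'$, set $G=M+\sum_t(b_t^2\mathrm I-B_t^\top B_t)^{1/2}Z_t'$. Its increments are conditionally $\mathcal N(0,b_t^2\mathrm I)$, so $G\sim\mathcal N(0,b^2\mathrm I)$. Its conditional mean given the original variables is $M$. Hence $\|M\|_q\le\|G\|_q\le b\sqrt{d'+q}$. If $d'=1$, then $\mathbb E[M1_A]=\mathbb E[G1_A]$, which for fixed $\Pr(A)$ is extremal when $A$ is a tail event of $G$. ∎

*Proof of Lemma 3.* By Jensen's inequality we may replace $e$ by $\mathbb E[e\mid\zeta]=e(\zeta)$. The hypothesis says that $\zeta$ has an absolutely continuous density $f$ with $f'(x)=(e(x)-x)f(x)$. Since $f$ and $f'$ are integrable, $f$ vanishes at infinity.

Put $g=\Phi^{-1}\circ F$, $y(x)=x-g(x)$ and $N=f-\varphi(g)=\varphi(g)(g'-1)$. Then $N'=(e-y)f$, and $N$ vanishes at infinity. For smooth convex $H$ with bounded derivative, integration by parts gives

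$$\int H'(y)(e-y)f=-\int H''(y)\,y'N=\int H''(y)\varphi(g)(g'-1)^2\ge0.$$

Since $H(e)\ge H(y)+H'(y)(e-y)$, we get $\mathbb EH(\zeta-G)\le\mathbb EH(e)$. Take $H(x)=\pm x$, and then approximate $|x|^r$ from below. ∎

*Proof of Proposition 1.* Put $b=\Psi_i'-\Psi_i$. Let $P_s$ be the law of $S=\sum_tw_tX_t$ when round $i$ uses $\Psi_i+sb$. This map also satisfies (2). Fix $s$, and take expectations under this chain. Differentiating the path density gives

$$\frac{\mathrm d}{\mathrm ds}P_s(A)=\mathbb E\big[1_A(S)\langle b(X_{i-1}),Z_i\rangle\big].\tag{3}$$

**Step 1: Integration by parts.** For $t\ge2$, let $A_t$ be the Jacobian of the $t$th map at $X_{t-1}$. It exists almost surely by Rademacher's theorem, and $\|A_t\|\le c$, $\|\mathrm I-A_t\|\le\gamma$. The matrix $A_1$ will only multiply zero. Put

$$\xi_t=Z_t-A_{t+1}^\top Z_{t+1}\quad(t<T),\qquad\xi_T=Z_T.$$

The density of $(X_1,\dots,X_T)$ is positive and locally Lipschitz. Its logarithmic gradient in $X_t$ is $-\xi_t$, which is integrable. Hence

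$$\mathbb E[\langle D,\xi_t\rangle\psi]=\mathbb E\langle D,\nabla_{X_t}\psi\rangle.\tag{4}$$

Here $D$ is any bounded measurable function of $(X_u)_{u\ne t}$, and $\psi$ is bounded and smooth in $X_t$, with bounded gradient.

Let $J_i=b(X_{i-1})$ and $J_t=A_tJ_{t-1}$ for $t>i$, so that $|J_t|\le ac^{t-i}$. With $r_tJ_t=0$ for $t<i$, define

$$v=\sum_tw_tr_tJ_t,\qquad D_t=r_tJ_t-h_tv.$$

Then $|v|\le aR$ and $\sum_tw_tD_t=0$. The vector $J_t$ depends only on $X_{i-1},\dots,X_{t-1}$, and $v$ depends only on iterates at which $h$ vanishes. So $D_t$ does not depend on $X_t$.

Apply (4) to a test function of $S$ and sum over $t$. This shows that $\sum_t\langle D_t,\xi_t\rangle$ has conditional mean zero given $S$. Subtracting it in (3) yields

$$\frac{\mathrm d}{\mathrm ds}P_s(A)=\mathbb E[1_A(S)M],\qquad M=\sum_t\langle u_t,Z_t\rangle,\tag{5}$$

where

$$u_t=\begin{cases}0,&t=i,\\(r_{t-1}-r_t)J_t,&i<t\le i+k,\\(h_t\mathrm I-h_{t-1}A_t)v,&\text{otherwise.}\end{cases}$$

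In the second case, $|u_t|\le a(r_{t-1}-r_t)$, and Cauchy–Schwarz gives

$$\sum_{t>i}(r_{t-1}-r_t)^2\le\int_0^k\frac4{k^2}\Big(1-\frac xk\Big)^2\mathrm dx=\frac4{3k}.$$

In the third case, $|u_t|\le aR(|h_t-h_{t-1}|+\gamma|h_{t-1}|)$. Thus the $|u_t|$ have deterministic bounds whose squares sum to at most $\mu_0^2$.

For $t\ge i$, the vector $u_t$ is a function of $X_{i-1},\dots,X_{t-1}$. If $h$ vanishes before $i$, these are the only nonzero terms. Lemmas 2 and 1, with $q\to\infty$, then prove the last assertion. Otherwise put $j=i-1-\tau\ge1$. The remaining terms have $t\le j$.

**Step 2: The past given the future.** For $0\le t\le j$, define

$$\mathcal G_t=\sigma(X_1,\dots,X_t,\,X_{i-1},\dots,X_T),\qquad z_t=\mathbb E[Z_{t+1}\mid\mathcal G_t].$$

For $1\le t\le j$, put $p_t=A_{t+1}^\top z_t$ and $e_t=p_t-z_{t-1}$. Then

$$|p_t|\le|z_t|,\qquad\mathbb E[\xi_t\mid\mathcal G_t]=Z_t-z_{t-1}-e_t.\tag{6}$$

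Equation (4) with $\psi=1$ gives $\mathbb E[\xi_t\mid\mathcal G_{t-1}]=0$. Hence $\mathbb E[e_t\mid\mathcal G_{t-1}]=0$.

The vector $u_t$ is $\mathcal G_{t-1}$-measurable. Let $\hat u_t=u_t/|u_t|$, or a fixed unit vector if $u_t=0$, and put $\zeta_t=\langle\hat u_t,Z_t-z_{t-1}\rangle$. Equations (4) and (6), with $\psi=\chi(\zeta_t)$, give

$$\mathbb E\big[(\zeta_t-\langle\hat u_t,e_t\rangle)\chi(\zeta_t)\mid\mathcal G_{t-1}\big]=\mathbb E[\chi'(\zeta_t)\mid\mathcal G_{t-1}].$$

The conditional law of $\zeta_t$ has full support, so Lemma 3 applies conditionally. We obtain a $\mathcal G_t$-measurable decomposition $\zeta_t=G_t+\tilde e_t$, where $G_t$ is standard normal and independent of $\mathcal G_{t-1}$. Given $\mathcal G_{t-1}$, the variable $\tilde e_t$ has mean zero, and its absolute moments of order $r\ge1$ are at most those of $|e_t|$.

Since $h_0=h_j=0$, summation by parts gives

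$$\sum_{t\le j}\langle u_t,z_{t-1}\rangle=\sum_{t\le j}h_t\langle v,z_{t-1}-p_t\rangle=-\sum_{t\le j}h_t\langle v,e_t\rangle.$$

Therefore $M=M_0+M_1$, where

$$M_0=\sum_{t\ge i}\langle u_t,Z_t\rangle+\sum_{t\le j}|u_t|G_t,\qquad M_1=\sum_{t\le j}\big(|u_t|\tilde e_t-h_t\langle v,e_t\rangle\big).$$

Reveal the iterates in the order $X_{i-1},\dots,X_T,X_1,\dots,X_j$. Lemma 2 applies to $M_0$ in this filtration, so

$$|\mathbb E[1_A(S)M_0]|\le\mu_0I(P_s(A)).\tag{7}$$

**Step 3: The errors telescope.** The sum $M_1$ is a $(\mathcal G_t)$-martingale. The conditional $L^r$ norm of its $t$th increment is at most $3aR\max|h|$ times that of $e_t$. We use the Burkholder–Rosenthal inequality [19]: for martingale differences $\Delta_t$ and $q\ge2$,

$$\Big\|\sum_t\Delta_t\Big\|_q\lesssim\sqrt q\,\Big\|\sum_t\mathbb E[\Delta_t^2\mid\mathcal G_{t-1}]\Big\|_{q/2}^{1/2}+q\Big(\sum_t\mathbb E|\Delta_t|^q\Big)^{1/q}.\tag{8}$$

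Apply Clarkson's inequality $|\frac{x+y}2|^q+|\frac{x-y}2|^q\le\frac12(|x|^q+|y|^q)$ to $p_t$ and $z_{t-1}$. Their midpoint has conditional mean $z_{t-1}$, so Jensen's inequality gives

$$\mathbb E|e_t|^q\le2^{q-1}\big(\mathbb E|p_t|^q-\mathbb E|z_{t-1}|^q\big).$$

By (6), these bounds telescope to $\sum_t\mathbb E|e_t|^q\le2^{q-1}\mathbb E|p_j|^q$.

Next put $V_t=\sum_{l\le t}\mathbb E[|e_l|^2\mid\mathcal G_{l-1}]$. Its $l$th increment equals $\mathbb E[|p_l|^2\mid\mathcal G_{l-1}]-|z_{l-1}|^2$. The same telescoping gives

$$\mathbb E[V_j-V_{t-1}\mid\mathcal G_{t-1}]\le\mathbb E[|p_j|^2\mid\mathcal G_{t-1}].$$

We now use Garsia's argument [20]. For $r>1$, we have $V_j^r\le r\sum_t(V_t^{r-1}-V_{t-1}^{r-1})(V_j-V_{t-1})$. Since $V_t$ is predictable, $\mathbb EV_j^r\le r\,\mathbb E[V_j^{r-1}|p_j|^2]$. Hölder's inequality gives $\|V_j\|_r\le r\|p_j\|_{2r}^2$, and this also holds for $r=1$. Taking $r=q/2$ in (8), we obtain

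$$\|M_1\|_q\lesssim q\,aR\max|h|\;\|p_j\|_q.\tag{9}$$

**Step 4: The last term.** For $j<t\le i-1$, put $B_t=A_t\cdots A_{j+1}$, which does not depend on $X_t$. For $j<t<i-1$, equation (4) gives

$$0=\mathbb E[B_t^\top\xi_t\mid\mathcal G_j]=\mathbb E[B_t^\top Z_t-B_{t+1}^\top Z_{t+1}\mid\mathcal G_j].$$

So all $\tau$ vectors $B_t^\top Z_t$ have conditional mean $p_j$. Average them with weights proportional to $c^{-2(t-j)}$. Jensen's inequality, Lemma 2 and the arithmetic–geometric mean inequality give

$$\|p_j\|_q^2\le\frac{d+q}{\sum_{l=1}^\tau c^{-2l}}\le\frac{(d+q)c^\tau}\tau.$$

With (9), this yields $\|M_1\|_q\le\mu_1/4$. Since $\mathbb EM_1=0$, Hölder's inequality gives

$$|\mathbb E[1_A(S)M_1]|\le\tfrac14\mu_1\min\{P_s(A),1-P_s(A)\}^{1-1/q}.$$

Combining this with (5), (7) and Lemma 1 completes the proof. ∎

*Proof of Theorem 1.* Note that $a/\sqrt T=2L/(\sigma\sqrt n)$. For $T<64$, the bound $\theta_\varepsilon(a)$ suffices. Otherwise take $\tau=\lceil T/32\rceil$, $k=\lceil T/(32\,\Xi^{1/3})\rceil$ and

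$$\chi_t=\min\{1,\ (16|t-i|/T-1)_+,\ 16t/T\}.\tag{10}$$

This sequence is $16/T$-Lipschitz, and it vanishes at $0$ and on $[i-1-\tau,i+k]$. It equals one at all but at most $K(1/4+1/T)+1+K/16$ checkpoints. Since $K\ge2$, it equals one at $K/8$ or more of them.

Put $\omega=T/\Gamma$, so that $1/3\le\omega\le T$ and $\gamma\le1/\omega$. Let $\Delta(t)$ be the distance from $t$ to the nearest checkpoint. Take $h_t$ proportional to $\chi_t(1-\Delta(t)/\omega)_+$, normalized by $\sum_tw_th_t=1$. The normalizing factor is at most $8$.

Each term of $\mathcal E$ is $O(\omega^{-2})$, and at most $\min\{T,K(2\omega+2)\}\le8\omega\min\{K,\Gamma\}$ terms are nonzero. Hence $\mathcal E\lesssim\Gamma\min\{K,\Gamma\}/T$. Also $R\le k/T+1/K\le\Xi^{-1/3}+2/K$. Proposition 1 gives

$$(\mu_0+\mu_1)^2\lesssim a^2\Big(\frac1k+\frac{R^2\Xi}T\Big)\lesssim\frac{a^2}T\Big(\Xi^{1/3}+\frac\Xi{K^2}\Big).\qquad∎$$

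*Proof of Remark 1.* For the first two claims, omit $d_q$ from $\Xi$ in the choice of $k$. If $i\le T/2$, set $\chi_t=0$ for $t<i$. The checkpoints with $t\ge5T/8$ still carry weight at least $3/8$, so the last assertion of Proposition 1 applies.

If the rescaled output is $S+\varsigma Z_0$, with fresh Gaussian $Z_0$, take $h=0$ in Step 1 and shift $Z_0$ by $-v/\varsigma$. Then $M$ gains the conditionally Gaussian term $\langle v,Z_0\rangle/\varsigma$. We get the bound $\theta_\varepsilon(\mu_0)$ with $\mathcal E$ replaced by $\varsigma^{-2}=\Gamma\min\{K,\Gamma\}/T$.

For generalized linear losses, consider the span of the at most $n+1$ feature vectors in the two datasets. The component orthogonal to this span evolves independently and has the same law in both runs. ∎

*Proof of Theorem 2.* Let $k=\lceil(6T/\gamma^2)^{1/3}\rceil$. Then $k/T\to0$, $\gamma k\to\infty$ and $2a^2/k\to\mu^2$.

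*Upper bound.* Fix $\alpha\in(0,1/10)$ and $q\ge2$. Take $\tau=\lceil\alpha T\rceil$ and

$$h_t\propto\min\{1,\ (|t-i|/(\alpha T)-2)_+,\ t/(\alpha T)\}.$$

This choice is eventually admissible for every $i$, with normalizing factor at most $(1-8\alpha)^{-1}$. We have

$$R\le\frac{1+k/3}T,\qquad\mathcal E\le\frac{T(\gamma+1/(\alpha T))^2}{(1-8\alpha)^2}.$$

Since $k^2\gamma^2/(9T)\sim2/(3k)$, it follows that $\limsup\mu_0\le\mu/(1-8\alpha)$. The quantity $aR\gamma\sqrt T$ is bounded, so $\mu_1=O_\alpha(\sqrt{d_q}/(\gamma T))\to0$. Apply Proposition 1, and then let $q\to\infty$ and $\alpha\to0$.

*Lower bound.* All losses depend only on the first coordinate. In rounds $1,\dots,k$ they are zero, except that one user in round $1$ has a linear loss of slope $L$ or $-L$. Thus $X_t=\pm a/2+Z_1+\dots+Z_t$ for $t\le k$. Later users have the Huber loss centered at $W_0$, with curvature $\beta$ and maximal slope $L$. Their rescaled map is

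$$\Psi(x)=x-\gamma\,\mathrm{clip}_{[-B,B]}(x),\qquad B=\frac{ma}{2\gamma}.\tag{11}$$

Let $U_k=0$ and $U_t=(1-\gamma)U_{t-1}+Z_t$ for $t>k$. Each $U_t$ has variance at most $1/\gamma$. Since $a^2\asymp k\ge T^{1/3}$,

$$\Pr\big(\max_t|U_t|>B/2\big)\le2Te^{-a^2/32}\to0.$$

Outside this event, $E_t=|X_t-U_t|$ satisfies $E_t\le E_{t-1}-\gamma\min\{E_{t-1},B/2\}$. It therefore decreases in each round by a fraction at least $\gamma\min\{1,B/(2|X_k|)\}$. Because $X_k=O_P(a)$,

$$\sum_{t>k}E_t\le\frac{|X_k|}\gamma+\frac{4X_k^2}a=o_P(ka).$$

Hence $\sum_tX_t=\pm ka/2+N+o_P(ka)$, where $N$ is a centered Gaussian with variance

$$\sum_{l=1}^kl^2+\sum_{l=1}^{T-k}\Big(\frac{1-(1-\gamma)^l}\gamma\Big)^2\sim\frac{k^3}3+\frac T{\gamma^2}\sim\frac{k^3}2.$$

After division by $\sqrt{k^3/2}$, the two sums converge in law to $\mathcal N(\pm\mu/2,1)$. Testing on half-lines gives $\liminf\delta^*(\varepsilon)\ge\theta_\varepsilon(\mu)$. ∎

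*Proof of Theorem 3.* Put $k=\lceil\sqrt{T/\gamma}\rceil$, so that $\max\{\sqrt T,1/\gamma\}\le k\le T$. The hypothesis gives $a^2\ge C^2k$. Let $i$ attain

$$Y=\max_i\sum_{t\ge i}w_t(1-\gamma)^{(t-i-k)_+},$$

with $0^0=1$. Some $k$ consecutive rounds carry weight at least $k/(2T)$, so $Y\ge k/(2T)$.

Use the map (11) outside $[i,i+k]$. Inside this interval use zero losses, except that one user in round $i$ has a linear loss of slope $\pm L/2$.

First replace (11) by $x\mapsto(1-\gamma)x$. The slopes $A_t$ are then $1$ inside the interval and $1-\gamma$ outside. The rescaled output is $\pm ay_i/4+\sum_ty_tZ_t$, where $y_t=w_t+A_{t+1}y_{t+1}$ and $y_{T+1}=0$. The definition of $Y$ gives $y_i=Y$, $y_t\le Y$ for $t\ge i$, and $y_t\le2Y$ for $t<i$. Summing the recursion gives $\sum_t(1-A_t)y_t\le1$. Since $1/\gamma\le k^2/T\le2kY$,

$$\sum_ty_t^2\le(k+1)Y^2+2Y/\gamma\le6kY^2.$$

So the sign of the output identifies the dataset with error at most $\mathsf Q(a/(4\sqrt{6k}))$.

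It remains to check that clipping is unlikely. Before round $i$, the linear chain is a centered Gaussian $U_t$ with variance at most $1/\gamma$. From round $i+k$ on, it is such a variable plus $(1-\gamma)^{t-i-k}X_{i+k}$. Here $X_{i+k}$, if that round exists, has mean $\pm a/4$ and variance at most $3k$. The linear and clipped chains agree if $\max|U_t|\le B/4$ and $|X_{i+k}|\le3a/8$. This fails with probability at most

$$2Te^{-a^2/128}+2\mathsf Q\big(a/(8\sqrt{3k})\big).$$

For large $C$, the total error under either dataset is at most $0.1$. Thus $\mathsf E_1\ge0.9-0.1e>1/2$. ∎

*Proof of Proposition 2.* (i) The rescaled points $Y_t$ satisfy (2), with maps that consist of a projection followed by a gradient step. These maps are nonexpansive, so we may take $c=1$ and $\gamma=2$. The proof of Theorem 1 applies, and the final projection is post-processing.

(ii) Start at the right endpoint of the interval. Give every user outside batch $i$ a linear loss of slope $-L$. In batch $i$ use zero losses, except for one user with slope $-L$ or $L$. With slope $-L$, all iterates stay at the endpoint with probability at least $1-T\mathsf Q(a/2)$. With slope $L$, the iterate $W_i$ is below the endpoint with probability at least $1-\mathsf Q(a/2)$. Test whether the average is below the endpoint. ∎

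*Proof of Theorem 4.* The hypothesis implies $T\ge64$ and $\gamma T\ge1$. Take $k=\tau=\lceil T/32\rceil$ and $h$ proportional to (10). The normalizing factor is at most $4$, and $\mathcal E\lesssim\gamma^2T$. Moreover,

$$R\le\frac2{T(1-c)}\le\frac4{\eta\lambda T},\qquad d_q\,c^\tau\le1.$$

Proposition 1 gives $\mu_0+\mu_1\lesssim\kappa a/\sqrt T$. ∎

*Proof of Corollaries 1 and 2.* In Corollary 1 we have $\Gamma\le1+\sqrt n$ and $\Xi\le5n$, so privacy follows from Theorem 1. In Corollary 2 it follows from Theorem 4.

In both cases $\eta\le1/(2\beta)$. The noisy batch gradient is unbiased, with variance at most $\nu=(4L^2+\sigma^2d)/m$. Put $b_t=\mathbb E|W_t-W^*|^2$. Expand the square, and use strong convexity together with $|\nabla F|^2\le2\beta(F-F(W^*))$. This gives

$$b_{t+1}\le(1-\eta\lambda)b_t-\eta\,\mathbb E[F(W_t)-F(W^*)]+\eta^2\nu,$$

where a fictitious extra round defines $b_{T+1}$.

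Summing over $t$ and applying Jensen's inequality bounds the excess risk of the full average by $\rho^2/(\eta T)+2\eta\nu$. For the suffix average, first use $b_{T/2+1}\le e^{-\eta\lambda T/2}\rho^2+\eta\nu/\lambda$, and then sum over $t>T/2$. The resulting bound is

$$\frac{2\rho^2e^{-\eta\lambda T/2}}{\eta T}+\frac{2\nu}{\lambda T}+\eta\nu.$$

Substituting the stated parameters proves both claims. ∎
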